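# Tight Horizon Bounds for Resilient Sequential Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation under a sensing budget requires choosing a few sensors at each time step. In the resilient sequential maximization game of Tzoumas, Jadbabaie, and Pappas, an attacker then removes up to $\beta$ of the chosen sensors, possibly different ones at every step. The known guarantees for this game depend on curvature, and do not tell whether, or how soon, a schedule can recover the state. We answer both questions for linear systems with $n$ states and invertible dynamics. For every fixed $\beta$, the horizon $n$ of the Cayley–Hamilton theorem becomes $\Theta(n^{\beta+1})$. We prove *achievability*: if any algorithm can recover the state, then an open-loop schedule with $\beta+1$ sensors per step does so within $\binom{n+\beta}{\beta+1}$ steps. We prove *optimality*: on some systems every algorithm needs $(1-o(1))(n/(\beta+1))^{\beta+1}$ steps, even if it adapts and activates all sensors. For one failure per step, the worst-case horizon is exactly $n(n+1)/2$. Finally, we derive corresponding bounds on the Kalman filter's error, and show that the existing algorithm's cost can exceed the optimal cost by an unbounded factor.

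## I. Introduction

Several problems in control ask how long a system must be watched before its state is known:

- *Navigation with limited sensing*: A robot can power only a few sensors at a time, and some of them fail. How many steps does it need to localize itself? [1]
- *Estimation over lossy links*: Measurements are dropped in an unpredictable pattern. Which systems remain observable? [8]
- *Secure estimation*: Some sensors report false data. How long a record must a decoder keep? [3]

Tzoumas, Jadbabaie, and Pappas [1] model the first problem by a game. At each step, a designer selects a set $\mathcal A_t$ of $\alpha$ elements, and an attacker removes a subset $\mathcal B_t$ of at most $\beta$ of them:

$$
\max_{\mathcal A_0}\min_{\mathcal B_0}\cdots\max_{\mathcal A_{T-1}}\min_{\mathcal B_{T-1}} f(\mathcal A_0\setminus\mathcal B_0,\ldots,\mathcal A_{T-1}\setminus\mathcal B_{T-1}). \tag{1}
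$$

Their adaptive algorithm, named RAM in [2], attains a fraction $(1-\kappa_f)^4$ of the value (1) for submodular $f$ of curvature $\kappa_f$. For monotone $f$ of total curvature $c_f$, it attains $(1-c_f)^5$. Their simulations apply it to sensor scheduling for Kalman filtering.

However, these guarantees leave the limits of resilient sensor scheduling open. They can only weaken as $T$ grows [2, Remark 9]. For the rank of the observability matrix, which decides whether the state is recoverable, they equal zero once $T$ exceeds the state dimension $n$.

In this paper, we determine how far any algorithm for (1) can go in this application. We find when the state can be recovered, and how many steps recovery takes in the worst case.

The closest earlier results treat parts of this question. When all sensors are active and the failed set never changes, $n$ steps suffice by the Cayley–Hamilton theorem [3], [4]. Without failures, and with invertible dynamics, $n$ steps suffice with one sensor per step, by the dual of [5, Theorem 3]. Failure-free schedules with bounded error are constructed in [6]. With all sensors active and moving failures, the horizon is an index of pathwise observability, for which Babaali and Egerstedt [7] give a computable bound by a Ramsey-type argument. Jungers, Kundu, and Heemels [8] decide observability under constrained data losses using Skolem's theorem, and Park and Sahai [9] identify the role of roots of unity under random losses. To our knowledge, the growth rate of the horizon under moving failures was not known, even for $\beta=1$.

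**Contributions.**

- (*Algorithm*) We give an open-loop schedule with $\beta+1$ sensors per step. It recovers the state within $\binom{n+\beta}{\beta+1}$ steps whenever any algorithm can recover it at all.
- (*Lower bounds*) Our main result is that this schedule cannot be substantially improved in the worst case:
  - for $\beta=1$, no algorithm saves even one step;
  - for every fixed $\beta$ and large $n$, no algorithm gains more than a factor $e^{\beta+1}$;
  - for every $\beta$, no open-loop schedule with $\beta+1$ sensors per step saves even one step.
- (*Estimation error*) We characterize the systems whose Kalman error can be kept bounded, and bound its growth as the dynamics become more unstable.
- (*Example*) For all $\alpha>\beta\ge1$, RAM's cost can be $T/(2\alpha^2)$ times the optimal cost.

**Notation.** We write $[m]=\{1,\ldots,m\}$. For a vector $y$, $\operatorname{supp}(y)$ is the set of its non-zero coordinates, and $\|y\|_0=|\operatorname{supp}(y)|$. Throughout,

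$$
k\triangleq\beta+1,\qquad N\triangleq\binom{n+\beta}{\beta+1}.
$$

## II. Resilient Sequential Sensor Scheduling

Consider the system

$$
x_{t+1}=Ax_t+w_t,\qquad y_{t,i}=c_ix_t+v_{t,i},\qquad t\ge0,\ i\in[m], \tag{2}
$$

where $x_t\in\mathbb R^n$ and the sensors $c_1,\ldots,c_m$ are the rows of a matrix $C$. The vectors $x_0,w_t,v_t$ are independent standard Gaussians.

Let $0\le\beta<\alpha\le m$. At step $t$, the designer activates $\mathcal A_t\subseteq[m]$ with $|\mathcal A_t|=\alpha$. The attacker removes $\mathcal B_t\subseteq\mathcal A_t$ with $|\mathcal B_t|\le\beta$, and the sensors in $\mathcal R_t\triangleq\mathcal A_t\setminus\mathcal B_t$ *survive*. As in [1], each move may depend on all earlier moves, but not on the measured values. An *algorithm* is any strategy of the designer, with no limit on computation. It is *open-loop* if the sets $\mathcal A_t$ are fixed in advance.

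Let $\Sigma_t$ be the Kalman filter's error covariance for $x_t$, given the surviving measurements up to step $t$. Also, let

$$
\mathrm{rk}_T\triangleq\operatorname{rank}\{c_iA^t:\ i\in\mathcal R_t,\ 0\le t<T\}.
$$

This is a monotone submodular objective for (1). In the absence of noise, the surviving measurements determine $x_0$ if and only if $\mathrm{rk}_T=n$.

**Definition 1 (Resilient horizon).** The horizon $H_\alpha(A,C)$ is the least $T$ for which some algorithm ensures $\mathrm{rk}_T=n$ against every attacker. It is infinite if there is no such $T$.

**Problem 1 (Worst-case resilient horizon).** Among the systems with invertible $A$, at most $n$ states, and finite horizon, find the largest horizon $H^\star(n,\alpha,\beta)$. Also, find an algorithm that recovers the state in about that many steps.

The matrix $A$ is invertible for every sampled continuous-time linear system, including the double integrator simulated in [1].

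## III. Open-Loop Algorithm for Problem 1

### A. Intuition behind Algorithm 1

For a set $\mathcal K$ of $k=\beta+1$ sensors, define

$$
q_{\mathcal K}(x)\triangleq\prod_{i\in\mathcal K}c_ix.
$$

If all of $\mathcal K$ is activated at step $t$, then one of its sensors survives. Hence, an initial state $z$ that is invisible to the survivors satisfies $q_{\mathcal K}(A^tz)=0$. This equation does not depend on which sensors were removed.

The polynomials $q_{\mathcal K}$ lie in the $N$-dimensional space of homogeneous polynomials of degree $k$ on $\mathbb R^n$. The dynamics act on this space by the invertible linear map

$$
(Lq)(x)\triangleq q(Ax).
$$

We can therefore treat each $\mathcal K$ as a single sensor that never fails, in a system of dimension $N$.

This lifting is classical. It bounds the order of a product of linear recurrences [10], and is used for switched systems [11]. The case $\beta=0$ of the algorithm is a standard Krylov basis construction; compare [5].

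### B. Description of steps in Algorithm 1

> **Algorithm 1.** Open-loop algorithm for Problem 1.
>
> **Input:** Invertible $A$; sensors $c_1,\ldots,c_m$; integer $\beta$.
>
> **Output:** Sets $\mathcal K_0,\ldots,\mathcal K_{D-1}$.
>
> 1. $\mathcal E\leftarrow\{0\}$; $t\leftarrow0$.
> 2. **for all** $\mathcal K\subseteq[m]$ with $|\mathcal K|=\beta+1$ **do**
> 3. &emsp;**while** $L^tq_{\mathcal K}\notin\mathcal E$ **do**
> 4. &emsp;&emsp;$\mathcal K_t\leftarrow\mathcal K$; $\ \mathcal E\leftarrow\mathcal E+\operatorname{span}\{L^tq_{\mathcal K}\}$; $\ t\leftarrow t+1$.
> 5. $D\leftarrow t$.

The space $\mathcal E$ holds the equations collected so far. The algorithm keeps one set $\mathcal K$ for as long as it yields new equations, and then moves to the next set without resetting $t$. At step $t$, the designer activates any $\alpha$ sensors that include $\mathcal K_t$.

## IV. Performance Guarantees and Lower Bounds

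### A. Hidden states and resilient systems

**Definition 2 (Hidden state).** A state $z\ne0$ is *hidden for $T$ steps* if $\|CA^tz\|_0\le\beta$ for $0\le t<T$. It is *hidden forever* if this holds for all $t\ge0$.

**Definition 3 (Resilient system).** The system $(A,C)$ is *resilient* if no state is hidden forever.

Resilience is stronger than tolerance of any $\beta$ fixed failures. For example, let $A$ swap the two coordinates of $\mathbb R^2$, and let $C=I$. Each sensor alone makes the system observable, yet $(1,0)^\top$ is hidden forever for $\beta=1$.

### B. Performance analysis for Algorithm 1

**Theorem 1 (Performance of Algorithm 1).** *Let $A$ be invertible.*

1. *(Completeness) If $(A,C)$ is not resilient, then $H_\alpha(A,C)=\infty$ for every $\alpha$. If it is resilient, then Algorithm 1 ensures $\mathrm{rk}_D=n$ against every attacker.*
2. *(Length and running time) Algorithm 1 returns $D\le N$ sets, using $\binom mk+D$ membership tests in a space of dimension $N$.*

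*In particular, $H^\star(n,\alpha,\beta)\le N$.*

Thus, $\beta+1$ sensors per step recover every system that all $m$ sensors can recover. For fixed $\beta$, computing the schedule takes polynomially many arithmetic operations.

### C. Lower bounds for all algorithms

**Theorem 2 (Optimality of Algorithm 1).** *Let $\alpha>\beta\ge1$.*

1. *(One failure) Let $\beta=1$ and $n\ge2$. There is a resilient system with $n$ states, two sensors, and an invertible 0/1 matrix $A$, in which a state is hidden for $N-1$ steps. Hence,*

$$
H^\star(n,\alpha,1)=\frac{n(n+1)}2. \tag{3}
$$

2. *(Any number of failures) Let $p_1,\ldots,p_k\ge2$ be pairwise coprime, with product $P$, and let $n=1+\sum_i(p_i-1)$. There is a resilient system with $n$ states, $\beta+1$ sensors, and an orthogonal matrix $A$, in which a state is hidden for $P-1$ steps. Hence,*

$$
H^\star(n,\alpha,\beta)\ge p_1p_2\cdots p_{\beta+1}. \tag{4}
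$$

3. *(Open-loop schedules) Let $\alpha=\beta+1$. For every $n$, there is a system with $A=I$ and $H_\alpha(A,C)=n$ on which every open-loop schedule needs at least $N$ steps.*

**Corollary 1 (Growth of the horizon).** *For fixed $\beta\ge1$, every $\alpha>\beta$, and $n\to\infty$,*

$$
(1-o(1))\frac{n^{k}}{k^{k}}\le H^\star(n,\alpha,\beta)\le(1+o(1))\frac{n^{k}}{k!}. \tag{5}
$$

*Moreover, there is an absolute constant $\gamma_0>0$ such that, whenever $n\ge2$ and $k^2\ln n\le\gamma_0n$,*

$$
\left(\frac n{2k}\right)^k\le H^\star(n,\alpha,\beta)\le\left(\frac{2en}k\right)^k. \tag{6}
$$

**Moving versus fixed failures.** In a resilient system with $\beta+1$ sensors, each sensor alone makes the system observable, since a state that it never sees would be hidden forever. So, in parts 1 and 2, any $\beta$ fixed failures are overcome within $n$ steps.

For a numerical instance, take $\alpha=11$ and $\beta=10$, one of the settings simulated in [1], and let the $p_i$ be the first eleven primes. Then $n=150$. Fixed failures are overcome in 150 steps, while moving failures require more than $2\times10^{11}$.

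**Value of adaptiveness.** By (3) and (5), adaptiveness and a larger sensing budget improve the worst-case horizon by at most a factor $k^k/k!<e^k$ asymptotically, and not at all for $\beta=1$. On individual systems, adaptiveness can help greatly. For $\alpha=\beta+1$, every algorithm needs at least $n$ steps, because the attacker can leave one survivor per step. Theorem 1 and part 3 therefore show that the largest speed-up due to adaptiveness is exactly $N/n$.

**Remark 1 (Origin of the constructions).** Part 1 uses Wielandt's matrix [12], and its calculation parallels that of the scrambling index [13]. Recurrences with quadratically many zeros appear in [14]. Part 2 combines coprime cycles, familiar from unary automata [15], with the covering of all but one vertex of a cube by parallel hyperplanes; see [16]. These ingredients give a state that stays hidden for a long time. The additional difficulty is to ensure that *no* state is hidden forever. We achieve this by coupling all the cycles through one constant mode.

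**Remark 2 (False data).** Suppose all sensors are active, there is no noise, and up to $s$ outputs are corrupted at each step. Two initial states can produce the same $T$ outputs exactly when their difference is hidden for $T$ steps with $\beta=2s$. For fixed $s$, the worst-case decoding window is therefore $\Theta(n^{2s+1})$ when the corrupted set moves. It is $n$ when that set is fixed [3].

### D. Consequences for the estimation error

For $\rho\ge1$, replace $A$ by $\rho A$ in (2), and define the optimal long-run error

$$
E_\alpha(\rho)\triangleq\inf_{\text{algorithms}}\ \sup_{\text{attackers}}\ \limsup_{t\to\infty}\operatorname{tr}\Sigma_t .
$$

**Theorem 3 (Kalman error under moving failures).** *Below, $\gamma,\gamma'>0$ depend only on $A$, $C$, and $\beta$.*

1. *(Dichotomy) Let $A$ be arbitrary, and let $\mathcal U$ be its real spectral subspace for the eigenvalues of modulus at least 1. If no state in $\mathcal U$ is hidden forever, then a periodic open-loop schedule with $\beta+1$ sensors per step ensures $\operatorname{tr}\Sigma_t\le\gamma'$ for all $t$. Otherwise, an attacker forces $\operatorname{tr}\Sigma_t\ge\gamma(t+1)$ against every algorithm, for every $\alpha$.*

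2. *(Growth with instability) Let $A$ be invertible, let $(A,C)$ be resilient, and let $H=H_m(A,C)$. For all $\rho\ge1$ and $\beta<\alpha\le m$,*

$$
\gamma\rho^{2H-2}\le E_\alpha(\rho)\le\gamma'\rho^{4N-4},\qquad E_m(\rho)\le\gamma'\rho^{2H-2}.
$$

3. *(Explicit bound) For the system of Theorem 2's part 2, and all $\rho\ge1$,*

$$
E_\alpha(\rho)\ge\sum_{j=0}^{P-2}\rho^{2j}.
$$

For fixed $\beta$, the worst-case exponent of $\rho$ is therefore $\Theta(n^{\beta+1})$. For example, consider the two-sensor system of Theorem 2. If one sensor is permanently lost, the error is $O(\rho^{2n-2})$, by part 2 with $\beta=0$. If the failure moves between the two sensors, the error is $\Theta(\rho^{n^2+n-2})$.

## V. An Example with Unbounded Cost Ratio

In the simulations of [1], RAM's cost is close to optimal. The following example shows that this does not hold uniformly in $T$. That greedy scheduling can fail is known in the failure-free setting [17].

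**Setup.** Fix $\alpha>\beta\ge1$, and let $n=\alpha$ and $A=I$. The sensors are $\beta+1$ copies of $3e_1^\top$, and $\beta+1$ copies of $2e_j^\top$ for each $j=2,\ldots,n$, where $e_j$ is the $j$-th unit vector. The cost is $J=\sum_{t<T}\operatorname{tr}\Sigma_t$, which is the sensor-selection cost of [1] with identity weights. The objective in (1) is the cost reduction $f(\mathcal S)=J(\emptyset)-J(\mathcal S)$.

**Compared algorithms.** At each step, RAM first selects the $\beta$ sensors with the largest individual values of $f$, called baits. It then adds $\alpha-\beta$ other sensors greedily. Each maximizes $f$ given the past survivors and the greedy choices already made at this step. The round-robin schedule activates all $\beta+1$ sensors of coordinate $1+(t\bmod n)$, and fills the remaining places arbitrarily.

**Proposition 1 (Results).** *Round-robin ensures $J\le\alpha^2T$ against every attacker. An attacker that removes at most one sensor per step forces RAM to incur $J\ge T(T+1)/2$.*

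This does not contradict the guarantees of [1], which concern the cost reduction $f$ rather than the cost $J$.

## VI. Concluding Remarks & Future Work

We showed that the worst-case horizon of resilient sensor scheduling is $\Theta(n^{\beta+1})$ for every fixed $\beta$, and that an open-loop schedule with the smallest possible sensing budget attains this order. The bound is exact for one failure per step, and for open-loop schedules with $\beta+1$ sensors.

Three questions remain open. First, for $\beta\ge2$, the leading constant is determined only within the factor $k^k/k!$. Second, our bounds for adaptive algorithms do not match when $\beta$ is much larger than $\sqrt{n/\ln n}$. Third, the systems in Theorem 2's parts 1 and 2 have only $\beta+1$ informative sensors. We do not know whether the exponent falls for systems that tolerate many more moving failures than actually occur.

## Appendix A: Notation

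We set $w_{-1}\triangleq x_0$, so that $w_{t-1}$ is the new noise entering $x_t$ for every $t\ge0$. A *play* is a sequence of moves of both players. For a fixed play, $\operatorname{tr}\Sigma_t$ is the least mean square error of any estimator of $x_t$ from the surviving measurements up to step $t$.

## Appendix B: Preliminary Lemmas

**Lemma 1.** *If a state is hidden for $T$ steps, then $H_\alpha(A,C)>T$ for every $\alpha$. If no state is hidden for $T$ steps, then activating all sensors ensures $\mathrm{rk}_T=n$.*

*Proof of Lemma 1.* If $z$ is hidden for $T$ steps, the attacker may remove $\mathcal B_t=\mathcal A_t\cap\operatorname{supp}(CA^tz)$ for $t<T$. All surviving rows $c_iA^t$ then vanish at $z$, so $\mathrm{rk}_T<n$.

Conversely, suppose all sensors are active and $\mathrm{rk}_T<n$. Some $z\ne0$ is annihilated by all surviving rows. Then $\operatorname{supp}(CA^tz)\subseteq\mathcal B_t$ for $t<T$, so $z$ is hidden for $T$ steps. ∎

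**Lemma 2.** *Fix a play. Let $z_s,\ldots,z_t$ be non-zero vectors with $z_{\tau+1}=Az_\tau$. Suppose $c_iz_\tau=0$ for all $i\in\mathcal R_\tau$ and $s\le\tau\le t$. Then*

$$
\operatorname{tr}\Sigma_t\ge\sum_{\tau=s}^t\frac{\|z_t\|^2}{\|z_\tau\|^2}.
$$

*Proof of Lemma 2.* Let $\xi_\tau=z_\tau^\top w_{\tau-1}/\|z_\tau\|$. These are independent standard Gaussians, and they are independent of the orthogonal components and of all other noise.

The variable $\xi_\tau$ contributes $\xi_\tau z_j/\|z_\tau\|$ to $x_j$ for $\tau\le j\le t$, and nothing to earlier states. Hence, it affects no surviving measurement up to step $t$. Thus,

$$
x_t=x'+\sum_{\tau=s}^t\xi_\tau\frac{z_t}{\|z_\tau\|},
$$

where the $\xi_\tau$ are jointly independent of $x'$ and the measurements. Every estimator incurs at least the variance of the sum. ∎

**Lemma 3.** *Let $A$ be invertible, and let the dynamics be $\rho A$ with $\rho\ge1$. Fix a play. Suppose that $t-s\le\ell$, and that the rows $c_iA^{\tau-s}$ with $i\in\mathcal R_\tau$ and $s\le\tau\le t$ have rank $n$. Then $\operatorname{tr}\Sigma_t\le\gamma'\rho^{2\ell}$, where $\gamma'$ depends only on $A$, $C$, and $\ell$.*

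*Proof of Lemma 3.* We have $x_t=(\rho A)^{t-\tau}x_\tau+\sum_{j=\tau}^{t-1}(\rho A)^{t-1-j}w_j$. Therefore,

$$
\rho^{t-\tau}y_{\tau,i}=c_iA^{\tau-t}x_t+\Big[\rho^{t-\tau}v_{\tau,i}-c_iA^{\tau-t}\sum_{j=\tau}^{t-1}(\rho A)^{t-1-j}w_j\Big].
$$

The bracket has second moment $O(\rho^{2\ell})$. The surviving rows $c_iA^{\tau-t}$ form a matrix of rank $n$. This matrix does not depend on $\rho$, and it is one of finitely many. Applying its pseudoinverse to the left-hand sides estimates $x_t$ with mean square error $O(\rho^{2\ell})$. ∎

## Appendix C: Proof of Theorem 1

### A. Proof of part 1 (completeness)

If the system is not resilient, Lemma 1 gives $H_\alpha(A,C)=\infty$. Assume from now on that it is resilient.

Each execution of line 4 increases $\dim\mathcal E$, so every while loop ends. We claim that, when the loop for $\mathcal K$ ends, $L\mathcal E=\mathcal E$ and $q_{\mathcal K}\in\mathcal E$.

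By induction, $\mathcal E$ is $L$-invariant when this loop starts, say at time $s$. The loop adds the possibly empty list $L^sq_{\mathcal K},\ldots,L^{t-1}q_{\mathcal K}$, and it stops with $L^tq_{\mathcal K}\in\mathcal E$. Hence, $L\mathcal E\subseteq\mathcal E$. Since $L$ is invertible, $L\mathcal E=\mathcal E$, and so $q_{\mathcal K}=L^{-t}(L^tq_{\mathcal K})\in\mathcal E$. This proves the claim.

At termination, therefore,

$$
\operatorname{span}\{L^tq_{\mathcal K_t}:0\le t<D\}=\operatorname{span}\{L^tq_{\mathcal K}:t\ge0,\ |\mathcal K|=k\}. \tag{7}
$$

Suppose that $\mathrm{rk}_D<n$ in some play, and let $z\ne0$ be annihilated by all surviving rows. Each $\mathcal K_t$ contains a survivor, so $q_{\mathcal K_t}(A^tz)=0$ for $t<D$. By (7), $q_{\mathcal K}(A^tz)=0$ for every $t\ge0$ and every $k$-element set $\mathcal K$. Thus, $CA^tz$ never has $k$ non-zero entries. So $z$ is hidden forever, a contradiction. ∎

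### B. Proof of part 2 (length and running time)

Line 4 increases both $t$ and $\dim\mathcal E$ by one, so $D=\dim\mathcal E\le N$. Line 3 is evaluated once for each execution of line 4, and once more for each set $\mathcal K$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

Appending zero rows to $C$ does not change which states are hidden. By Lemma 1, the constructions for parts 1 and 2 therefore give lower bounds for every $\alpha>\beta$.

### A. Proof of part 1 (one failure)

*Construction.* Let $s=\lfloor n/2\rfloor$, and define

$$
A(a_1,\ldots,a_n)^\top=(a_2,\ldots,a_n,a_1+a_2)^\top,\qquad c_1=e_n^\top,\qquad c_2=e_{n-s}^\top.
$$

The matrix $A$ is invertible. Let $(u_\tau)_{\tau\in\mathbb Z}$ be the solution of

$$
u_\tau=u_{\tau-n+1}+u_{\tau-n},\qquad u_{1-n}=\cdots=u_{-1}=0,\quad u_0=1.
$$

Then $A$ maps $(u_{\tau-n+1},\ldots,u_\tau)^\top$ to the corresponding vector for $\tau+1$. Set $z=A^{1-n}e_n$. For $\tau=t-n+1$, we get

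$$
c_1A^tz=u_\tau,\qquad c_2A^tz=u_{\tau-s}.
$$

By induction on $\tau\ge1-n$, we have $u_\tau\ge0$, with $u_\tau>0$ exactly when $\tau$ lies in

$$
\mathcal G\triangleq\{a(n-1)+bn:\ a,b\in\mathbb Z_{\ge0}\}=\bigcup_{j\ge0}\{j(n-1),\ldots,jn\}.
$$

*The state $z$ is hidden for $N-1$ steps.* Let $\tau^\star=n(n-1)/2$. We show that $u_\tau u_{\tau-s}=0$ for $1-n\le\tau<\tau^\star$.

For negative $\tau$, the first factor is zero. Let $\tau\ge0$, and suppose both factors are non-zero. Since $\tau-s\ge1-n$, there are $i,j\ge0$ with

$$
j(n-1)\le\tau\le jn,\qquad i(n-1)\le\tau-s\le in.
$$

- If $i\ge j$, then $s\le jn-i(n-1)\le i$. Hence, $\tau\ge s+i(n-1)\ge sn\ge\tau^\star$.
- If $i<j$, then $s\ge j(n-1)-(j-1)n=n-j$. Hence, $j\ge n/2$, and $\tau\ge j(n-1)\ge\tau^\star$.

At $\tau=\tau^\star$, both factors are non-zero. Indeed, the pair $(\tau^\star,\tau^\star-s)$ equals $(s(n-1),(s-1)n)$ for even $n$, and $(sn,s(n-1))$ for odd $n$.

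Let $q(x)=(c_1x)(c_2x)$. Since $\tau^\star+n-1=N-1$, we have shown that

$$
q(A^tz)=0\quad(0\le t\le N-2),\qquad q(A^{N-1}z)\ne0. \tag{8}
$$

*The system is resilient.* Consider the $N\times N$ matrix with entries

$$
(L^iq)(A^jz)=q(A^{i+j}z),\qquad 0\le i,j<N.
$$

By (8), it vanishes above its antidiagonal and has non-zero entries on it. It is therefore invertible, so $q,Lq,\ldots,L^{N-1}q$ are linearly independent. They thus span the $N$-dimensional space of quadratic forms, which contains $\|x\|^2$. A state hidden forever would be a non-zero common root of these forms, which is impossible.

Lemma 1 now gives $H^\star(n,\alpha,1)\ge N$, and Theorem 1 gives equality. ∎

### B. Proof of part 2 (any number of failures)

*Construction.* The state space consists of the functions $x:\mathbb Z_P\to\mathbb R$ of the form

$$
x(t)=\sum_{i=1}^k a_i(t\bmod p_i),\qquad a_i:\mathbb Z_{p_i}\to\mathbb R,
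$$

with the inner product of $\mathbb R^P$. By the Chinese remainder theorem, the residues $t\bmod p_i$ range independently over all their values. Hence, this space is the orthogonal sum of the constants and, for each $i$, the zero-mean functions of $t\bmod p_i$. Its dimension is $1+\sum_i(p_i-1)=n$.

Let $A$ be the shift, $(Ax)(t)=x(t+1)$. In an orthonormal basis, $A$ is an orthogonal matrix. Let $\bar x$ be the mean of $x$ over $\mathbb Z_P$, and let $\mu=\sum_i1/p_i$. We index the $\beta+1$ sensors from zero, and define

$$
c_jx\triangleq x(0)-j\,\frac{\bar x}{\mu},\qquad j=0,\ldots,\beta.
$$

The shift preserves the mean, so $c_jA^tx=x(t)-j\bar x/\mu$. At most $\beta$ sensors are non-zero exactly when one of them is zero. Thus,

$$
\|CA^tx\|_0\le\beta\iff x(t)\in\{0,\ \bar x/\mu,\ \ldots,\ \beta\bar x/\mu\}. \tag{9}
$$

*A state is hidden for $P-1$ steps.* Let

$$
z(t)=|\{i:\ p_i\text{ divides }t+1\}|.
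$$

This function lies in the state space, and $\bar z=\mu$. For $0\le t\le P-2$, not all of the $p_i$ divide $t+1$, so $z(t)\in\{0,\ldots,\beta\}$. By (9), $z$ is hidden for $P-1$ steps.

*The system is resilient.* Suppose $x\ne0$ is hidden forever. If $\bar x=0$, then (9) gives $x=0$. So we may rescale $x$ to have $\bar x=\mu$. By (9), all values of $x$ then lie in $\{0,\ldots,\beta\}$.

Write

$$
x(t)=x(0)+\sum_{i=1}^ka_i(t\bmod p_i),\qquad a_i(0)=0.
$$

Choosing $t\equiv r\pmod{p_i}$, and $t\equiv0$ modulo the other periods, gives $a_i(r)=x(t)-x(0)$. So each $a_i$ is integer-valued. Let $\sigma_i=\sum_ra_i(r)\in\mathbb Z$. Taking means yields

$$
\sum_{i=1}^k\frac1{p_i}=x(0)+\sum_{i=1}^k\frac{\sigma_i}{p_i}.
$$

Multiply by $P$ and reduce modulo $p_i$. This gives $(\sigma_i-1)P/p_i\equiv0\pmod{p_i}$, and hence $\sigma_i\equiv1\pmod{p_i}$.

In particular, no $a_i$ is identically zero. Since $a_i$ is integer-valued and $a_i(0)=0$, we have $\max a_i-\min a_i\ge1$. The residues range independently, so

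$$
\max x-\min x=\sum_{i=1}^k(\max a_i-\min a_i)\ge\beta+1.
$$

This contradicts $x(t)\in\{0,\ldots,\beta\}$. Hence, the system is resilient. Its horizon is finite by Theorem 1, and at least $P$ by Lemma 1. ∎

### C. Proof of part 3 (open-loop schedules)

Let $A=I$, $m=n+\beta$, and $c_i=(1,i,\ldots,i^{n-1})$. Any $n$ of these Vandermonde rows are linearly independent.

While fewer than $n$ distinct sensors have survived, at least $\beta+1$ sensors have never survived. Activating $\beta+1$ of them yields a new survivor. So an adaptive algorithm reaches rank $n$ within $n$ steps. Fewer steps do not suffice, since the attacker can leave one survivor per step.

Now consider an open-loop schedule with fewer than $N=\binom m{\beta+1}$ steps. Some set $\mathcal K$ of $\beta+1$ sensors differs from every $\mathcal A_t$. Then $|\mathcal A_t\cap\mathcal K|\le\beta$, so the attacker can remove $\mathcal A_t\cap\mathcal K$ at every step. All survivors lie among the $n-1$ sensors outside $\mathcal K$, and the rank stays below $n$. ∎

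### D. Proof of Corollary 1

The upper bounds follow from Theorem 1. Indeed, $N\sim n^k/k!$ for fixed $k$, and $N\le(e(n+k-1)/k)^k\le(2en/k)^k$ for $k\le n$.

For the lower bounds, apply (4) to $k$ distinct primes that are at most $y=n/k$. The resulting system has at most $n$ states. For fixed $k$, the prime number theorem lets us choose all these primes of size $(1-o(1))y$. This proves (5).

The same theorem gives an absolute $y_0\ge2$ such that $(y/2,y]$ contains at least $y/(3\ln y)$ primes for $y\ge y_0$. Take $\gamma_0=\min\{1/3,1/y_0\}$. The hypothesis of (6) gives $y\ge k\ln n/\gamma_0\ge y_0$, and also $y/(3\ln y)\ge k$. So $k\le n$, and all $k$ primes can be chosen larger than $y/2$. This proves (6). ∎

## Appendix E: Proof of Theorem 3

### A. Proof of part 1 (dichotomy)

Write $x_t=x_t^{u}+x_t^{s}$, where $x_t^u\in\mathcal U$ and $x_t^s$ lies in the complementary stable subspace. The second moment of $x_t^s$ is bounded uniformly in $t$. If $\mathcal U=\{0\}$, every schedule has bounded error, so assume otherwise.

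Suppose no state in $\mathcal U$ is hidden forever. The restriction of $(A,C)$ to $\mathcal U$ is then resilient and has invertible dynamics. Run Algorithm 1 on this restriction, and repeat its $D$ sets periodically.

In a block that starts at step $b$, each surviving measurement $y_{b+j,i}$ equals $c_iA^jx_b^u$ plus a term of uniformly bounded second moment. By Theorem 1, the surviving rows have full rank on $\mathcal U$. There are finitely many possible patterns of survivors, so least squares estimates $x_b^u$ with uniformly bounded error.

To estimate $x_t$, propagate the estimate from the last complete block, which started fewer than $2D$ steps earlier, and estimate $x_t^s$ by zero. Before the first block is complete, estimate $x_t$ by zero. The error is bounded uniformly over $t$ and over all plays.

Suppose instead that $z\in\mathcal U$ is hidden forever, and let the attacker remove $\mathcal A_t\cap\operatorname{supp}(CA^tz)$ at every step. In complex Jordan coordinates, each entry of $A^tz$ is a polynomial in $t$ times $\lambda^t$, for some $|\lambda|\ge1$. Also, $A^tz$ is never zero. Hence, $\|A^tz\|$ lies within constant factors of $(t+1)^dr^t$, for some $d\ge0$ and $r\ge1$. It follows that $\|A^tz\|^2\ge\gamma\|A^\tau z\|^2$ for all $\tau\le t$. Lemma 2 gives $\operatorname{tr}\Sigma_t\ge\gamma(t+1)$. ∎

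### B. Proof of part 2 (growth with instability)

*Upper bounds.* With all sensors active, every window of $H$ consecutive steps has full rank. Lemma 3 with $\ell=H-1$ bounds $E_m(\rho)$. For general $\alpha$, repeat the schedule of Algorithm 1. For $t\ge D-1$, the last complete block starts at most $2D-2\le2N-2$ steps before $t$. Lemma 3 with $\ell=2N-2$ bounds $E_\alpha(\rho)$.

*Lower bound.* By Lemma 1, some state $z$ is hidden for $H-1$ steps. Let $u=A^{-1}z/\|A^{-1}z\|$. Divide time into blocks of length $H$. In the block that starts at step $b$, the attacker removes the active sensors in $\operatorname{supp}(CA^ju)$ at step $b+j$, for $j=1,\ldots,H-1$.

Let $\xi=u^\top w_{b-1}$. Reveal to the estimator all noise except $\xi$ and $v_b$; this can only reduce its error. The surviving measurements before step $b$, and those at steps $b+1,\ldots,b+H-1$, do not depend on $\xi$. Those at step $b$ reveal at most $\xi Cu+v_b$. So the conditional variance of $\xi$ is at least $1/(1+\|Cu\|^2)$.

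Since $\xi$ contributes $\xi(\rho A)^{H-1}u$ to $x_{b+H-1}$, every block satisfies

$$
\operatorname{tr}\Sigma_{b+H-1}\ge\frac{\|A^{H-1}u\|^2}{1+\|Cu\|^2}\,\rho^{2H-2}.\qquad∎
$$

### C. Proof of part 3 (explicit bound)

Let $z$ be the state that is hidden for $P-1$ steps. For each multiple $b$ of $P$, and for $j=0,\ldots,P-2$, the attacker removes the active sensors in $\operatorname{supp}(CA^jz)$ at step $b+j$. Apply Lemma 2 to the dynamics $\rho A$, with $z_{b+j}=(\rho A)^jz$. Since $A$ is orthogonal, $\|z_{b+j}\|=\rho^j\|z\|$. Hence, $\operatorname{tr}\Sigma_{b+P-2}\ge\sum_{j=0}^{P-2}\rho^{2j}$ for every such $b$. ∎

## Appendix F: Proof of Proposition 1

The coordinates are independent random walks. A sensor with gain $g$ changes its coordinate's error variance from $p$ to $1/(p^{-1}+g^2)$, which is below $1/4$ because $g\ge2$.

*Round-robin.* Each coordinate has a surviving measurement in every $\alpha$ consecutive steps. Its variance starts at 1 and grows by 1 per step between measurements, so it never exceeds $\alpha$. Hence, $J\le\alpha^2T$.

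*RAM.* At step $t$, RAM evaluates $f$ with no sensors at later steps. A variance drop of $\delta$ at step $t$ therefore increases $f$ by $(T-t)\delta$.

With no other measurements, all coordinates have variance $t+1$ at step $t$. The gain 3 gives a strictly larger drop than the gain 2, so all baits measure coordinate 1.

In the greedy phase, every coordinate starts with variance at least 1. The first greedy sensor on a coordinate lowers its variance by more than $3/4$, and any further sensor lowers it by less than $1/4$. There are $\alpha-\beta\le\alpha-1$ greedy choices, and $\alpha-1$ coordinates without baits. So an unused coordinate is always available, and the greedy sensors measure distinct coordinates.

Thus, each $\mathcal A_t$ contains at most one sensor of coordinate 2, and the attacker removes it. The variance of that coordinate is then $t+1$ at step $t$, which gives $J\ge T(T+1)/2$. ∎
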